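# Black-Box Complexity and Deception Thresholds for a Class of Symmetric Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a deceptive OneMax game, the bitstring nearer to a hidden Nash equilibrium ought to win. However, each strategy may have up to $m$ of its $2^n$ results falsified, as long as both players are at distance at least $\alpha n$ from the equilibrium. Benford and Lehre showed that coevolution solves these games with $O(n(\log n)^2)$ queries when $m$ is a suitable exponentially small proportion of $2^n$. We ask how much deception it takes to defeat every algorithm.

Write $m=(\frac12-\varepsilon)2^n$. We prove that the black-box complexity is $\Theta(n)$ for every fixed $\varepsilon>0$, and is polynomial if and only if $\varepsilon\geq n^{-O(1)}$. For smaller $\varepsilon$, down to a stretched exponential, it equals $\varepsilon^{-2-1/(2\alpha)+o(1)}$. If only the overall proportion of falsified results is limited, the complexity jumps from linear to exponential at the proportion $\arcsin(\sqrt{2\alpha})/\pi$.

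**CCS CONCEPTS:** Theory of computation → Theory of randomized search heuristics.

**KEYWORDS:** black-box complexity, coevolution, game theory

## 1 INTRODUCTION

An algorithm which searches for a strong strategy in a large game usually learns only who beats whom. Many games combine an underlying scale of skill with a great deal of intransitivity [7], so this information can mislead. When an algorithm fails on such a game, we would like to know whether a better design would have succeeded, or whether the results of play reveal too little.

Runtime analysis addresses particular designs. For competitive coevolution it began with Lehre's work on Bilinear [13], and now extends to impartial combinatorial games [4]. To model games of skill, Benford and Lehre [3] introduced the class $\mathcal G_n(\alpha,m)$ of deceptive OneMax games. They proved that a coevolutionary univariate marginal distribution algorithm (UMDA) finds the equilibrium with $O(n(\log n)^2)$ queries, with high probability, when $m=(1-\alpha+\delta)^{-n}$ for a fixed $\delta>0$. They also proved that a broad family of single-individual algorithms needs superpolynomial time.

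Limits which apply to all designs are the subject of black-box complexity [10], which Lehre and Lin [14] have studied for zero-sum games with a unique equilibrium. To our knowledge, the black-box complexity of $\mathcal G_n(\alpha,m)$ has not been considered. The guarantee for UMDA allows only an exponentially small proportion of each strategy's results to be wrong, and the negative result of [3] does not apply to unrestricted algorithms.

We show that almost half of each strategy's results may be wrong. For $m=(\frac12-\varepsilon)2^n$, our bounds have the following consequences (Corollary 3.4).

- For fixed $\varepsilon>0$, the complexity is $\Theta(n)$. This improves on both the tolerance and the runtime in [3].
- For $\varepsilon\geq n^{-2\alpha}$, it is $n/\varepsilon^2$, up to powers of $\log(1/\varepsilon)$.
- For $e^{-n^{1/50}}\leq\varepsilon\leq n^{-\omega(1)}$, it is $\varepsilon^{-2-1/(2\alpha)+o(1)}$.

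The last exponent can be explained as follows. It takes about $\varepsilon^{-2}$ games to decide whether a strategy is above or below average. The verdict can be trusted only if the strategy's skill is about $\sqrt{2\ln(1/\varepsilon)}$ standard deviations from the mean. An algorithm which is ignorant of slightly more than $2\alpha n$ bits cannot get within distance $\alpha n$ of the equilibrium, and those bits shift the skill this far with probability about $\varepsilon^{1/(2\alpha)}$. A main difficulty in the upper bound is to avoid waiting for such a rare event once for every bit learned.

The threshold $\frac12$ depends on every strategy having its own limit on deception. If there is only an overall limit, we prove that the threshold is exactly $\arcsin(\sqrt{2\alpha})/\pi$ (Theorem 4.1).

Several ingredients come from earlier work. Bitwise voting is due, in this setting, to Rowe and Aishwaryaprajna [16], who also proved it robust to random noise [1]. Recovering a bitstring from inaccurate linear measurements goes back to Dinur and Nissim [9], and selection with imprecise comparisons is studied in [2]. Closest in method is the work of Diakonikolas et al. [8], who learn from adversarial labels in Gaussian space by estimating gradients of the smoothed label function. Our votes in random subcubes are discrete analogues of those gradients. Their results concern prediction error with polynomially many queries, and do not give the linear bounds, exponent or thresholds proved here. Querying orthogonally to what has already been learned appears in [11], and our outer loop uses a potential argument familiar from multicalibration [12].

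The rest of this section gives definitions and tools. Sections 2 and 3 contain the upper and lower bounds for $\mathcal G_n(\alpha,m)$, and Section 4 treats the overall limit. Four lemmas are proved in Appendix A.

### 1.1 Notation

We write bitstrings as elements of $\mathcal X_n=\{-1,1\}^n$. We use $d_H$ for Hamming distance and $\|\cdot\|$ for the Euclidean norm, and set $\operatorname{sgn}(0)=0$. A sum of $r$ independent uniform signs is denoted by $S_r$.

The parameter $\alpha\in(0,\frac12)$ is fixed, and $n$ is assumed to be sufficiently large. Implied constants may depend on $\alpha$, and in Section 4 also on $\rho$. They do not depend on $\varepsilon$ unless it is declared fixed.

### 1.2 Deceptive OneMax games

A *game* is a function $g:\mathcal X_n\times\mathcal X_n\to\{-1,0,1\}$ with $g(x,y)=-g(y,x)$. Given $z\in\mathcal X_n$, define the *skill* of a strategy and the *core* by

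$$s(x)=\langle x,z\rangle=n-2d_H(x,z),\qquad K_z=\{x:d_H(x,z)<\alpha n\}.$$

An ordered pair $(x,y)$ is an *upset* if $s(x)\neq s(y)$ and $g(x,y)\neq\operatorname{sgn}(s(x)-s(y))$. The following restates Definition 1.5 of [3].

**Definition 1.1.** *A game belongs to $\mathcal G_n(\alpha,m)$ if the following hold for some $z\in\mathcal X_n$.*

- **A1** *No upset involves a member of $K_z$.*
- **A2** *For each $x$, at most $m$ pairs $(x,y)$ are upsets.*

By **A1**, $z$ beats every other strategy, so it is the unique Nash equilibrium.

**Definition 1.2.** *For a randomised algorithm $\mathcal A$ with query access to $g$, let $T(\mathcal A,g)$ be the index of the first query having $z$ as an argument. The* black-box complexity *of a class $\mathcal G$ is*

$$\mathrm{BB}(\mathcal G)=\inf_{\mathcal A}\sup_{g\in\mathcal G}\mathbb E[T(\mathcal A,g)].$$

Algorithms may know the parameters of the class. By Yao's principle, lower bounds can be proved by considering deterministic algorithms on a random game.

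**Lemma 1.3.** *(a) There is a procedure $\mathrm{Finish}(w)$ which makes $n+1$ queries, and which queries $z$ whenever **A1** holds and $w\in K_z$. (b) $\mathrm{BB}(\mathcal G_n(\alpha,0))=\Omega(n)$.*

*Proof.* (a) By **A1**, $w$ beats its neighbour across coordinate $i$ exactly when $w_i=z_i$. These $n$ queries determine $z$, which is then queried.

(b) Each query has three possible answers. Over all games, the first $Q$ queries of a deterministic algorithm therefore involve at most $3^Q$ strings. For uniform $z$ and $Q=\lfloor n/2\rfloor$, they include $z$ with probability $o(1)$. □

### 1.3 Probabilistic tools

We use Hoeffding's inequality, in particular $\mathbb P(S_r\geq t)\leq e^{-t^2/(2r)}$. Stirling's formula gives a constant $c_0\in(0,1)$ such that, for large $r$ and $0\leq t\leq r^{2/3}$,

$$\mathbb P(S_r=t)\geq \frac{c_0}{\sqrt r}e^{-t^2/(2r)},\qquad \mathbb P(S_r\geq t)\geq\frac{c_0}{1+t/\sqrt r}e^{-t^2/(2r)},\tag{1}$$

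where the first bound requires $t\equiv r \pmod 2$. We also use the following standard facts [5, 6, 15].

- **B1** (Efron–Stein.) If $F$ is a function of independent $X_1,\dots,X_M$, then $\operatorname{Var}F\leq\sum_i\mathbb E[\operatorname{Var}(F\mid (X_j)_{j\neq i})]$.
- **B2** Let $F$ be a function of independent uniform orderings of sets of total size $n$. If any transposition changes $F$ by at most $2$, then $\mathbb P(F\leq\mathbb EF-t)\leq e^{-t^2/(8n)}$.
- **B3** For distributions $P,P'$ and an event $E$, we have $|P(E)-P'(E)|\leq\sqrt{\mathrm{KL}(P\|P')/2}$ and $P(E)\ln(1/P'(E))\leq \mathrm{KL}(P\|P')+\ln2$.
- **B4** If $X$ is uniform on $\mathcal X_N$, $G$ is a standard Gaussian and $F$ is $1$-Lipschitz, then $|\mathbb EF(\langle X,c\rangle)-\mathbb EF(\|c\|G)|=O(\max_i|c_i|)$ for all $c\in\mathbb R^N$.

## 2 AN UPPER BOUND FOR THE BLACK-BOX COMPLEXITY OF DECEPTIVE ONEMAX GAMES

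In Sections 2 and 3, we assume that

$$e^{-n^{1/50}}\leq\varepsilon\leq\tfrac12,\qquad m=(\tfrac12-\varepsilon)2^n,\tag{2}$$

and let $L$ be the least odd integer with $L\geq\ln(2/\varepsilon)$. Note that $L^{21}\leq\sqrt n$.

**Theorem 2.1.** *If (2) holds, then*

$$\mathrm{BB}(\mathcal G_n(\alpha,m))=O\!\left(L^5\,n\,\varepsilon^{-2}+L^{35}\,\varepsilon^{-2-1/(2\alpha)}\right).$$

Decreasing $\varepsilon$ enlarges the class, so we may assume that $L$ exceeds any given constant depending on $\alpha$. We have not optimised the powers of $L$.

### 2.1 Testing against random opponents

An *oracle* on $\mathcal X_N$ is a procedure $\ell$ which maps a string to a sign, using fresh randomness on each call. It is *$(v,D)$-reliable* if $\ell(\sigma)=\operatorname{sgn}\langle\sigma,v\rangle$ with probability at least $0.99$ whenever $|\langle\sigma,v\rangle|\geq D$. Nothing is assumed about other inputs.

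Let $\mathrm{Test}(x)$ play $x$ against $\lceil10\varepsilon^{-2}\rceil$ independent uniform opponents. It returns $1$ if $x$ wins more than half of these games, and $-1$ otherwise. Set $\Delta=\sqrt{2Ln}$.

**Lemma 2.2.** *For $g\in\mathcal G_n(\alpha,m)$, the oracle $\mathrm{Test}$ is $(z,\Delta)$-reliable.*

*Proof.* Suppose $s(x)\geq\Delta$. A uniform opponent has skill at least $s(x)$ with probability at most $e^{-L}\leq\varepsilon/2$. By **A2**, $x$ wins each game with probability at least $\frac12+\frac\varepsilon2$. Hoeffding's inequality bounds the error probability by $e^{-5}<0.01$. If $s(x)\leq-\Delta$, the same argument applies to losses. □

### 2.2 Voting in a subcube

A *subcube* is a vector $\omega\in\{-1,0,1\}^N$, whose zero entries are called *free*. It is *$\theta$-random* if its entries are independent, each being free with probability $\theta$ and a uniform sign otherwise.

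To generate a *ballot* from $\omega$, sample $\tau\in\mathcal X_N$ uniformly, obtain $\sigma$ by filling the free entries of $\omega$ from $\tau$, and output $\ell(\sigma)\tau$. Let $b(\omega)\in\mathbb R^N$ be the expected ballot, which vanishes outside the free entries. For odd $M$, let $\mathrm{Vote}(\omega,M)$ be the coordinatewise majority of $M$ independent ballots. Define

$$\kappa_M=M\binom{M-1}{(M-1)/2}2^{1-M},$$

so that $\frac12\sqrt M\leq\kappa_M\leq\sqrt M$. The following lemma holds for every oracle, and is proved in Appendix A.1.

**Lemma 2.3.** *We have $\|b(\omega)\|\leq1$. Moreover, if $v\in[-1,1]^N$ and $a=\mathrm{Vote}(\omega,M)$, then*

$$\big|\mathbb E\langle a,v\rangle-\kappa_M\langle b(\omega),v\rangle\big|\leq M/2,\qquad\operatorname{Var}\langle a,v\rangle\leq N\sqrt M.$$

### 2.3 Finding an informative subcube

In this subsection we make two assumptions.

- **C1** $N\leq n/2$, and $v\in\{-1,0,1\}^N$ has $k\geq(1-1/L)\alpha n/2$ nonzero entries.
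- **C2** The oracle $\ell$ is $(v,D)$-reliable, where $D=(1+1/L)\Delta/2$.

Write $\Gamma(\omega)=\langle b(\omega),v\rangle$, and call $\omega$ *informative* if $\Gamma(\omega)\geq L^{-2}\sqrt n$. The oracle's mean answer must rise from nearly $-1$ to nearly $1$ as $\langle\sigma,v\rangle$ goes from $-D$ to $D$. Appendix A.2 uses this to show that informative subcubes cannot be too rare.

**Lemma 2.4.** *Under **C1** and **C2**, a $(1/L)$-random subcube is informative with probability at least $L^{-2}e^{-L/(2\alpha)}$.*

A long vote in every candidate subcube would multiply $e^{L/(2\alpha)}$ by $n$. Algorithm 1 avoids this by comparing the candidates through short votes, and holding one long vote at the end.

> **Algorithm 1** Finding a correlated string
>
> **Require:** An oracle $\ell$ on $\mathcal X_N$.
>
> 1. Sample $R$ independent $(1/L)$-random subcubes, where $R$ is the least power of two with $R\geq L^3e^{L/(2\alpha)}$.
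> 2. Hold a knockout tournament among them, with $\log_2R$ stages. A match between $\omega$ and $\omega'$ is decided by the majority of $L^2$ independent bouts, each played as follows.
>    - Sample $a=\mathrm{Vote}(\omega,L^{20})$ and $a'=\mathrm{Vote}(\omega',L^{20})$.
>    - Form $\sigma$ by taking each entry from $a$ or from $-a'$, independently and with equal probability.
>    - Award the bout to $\omega$ if $\ell(\sigma)=1$, and to $\omega'$ otherwise.
> 3. Return $\mathrm{Vote}(\omega^*,M)$, where $\omega^*$ is the champion and $M$ is the least odd integer with $M\geq L^{-5}n$.

**Lemma 2.5.** *Algorithm 1 makes $O(L^{25}e^{L/(2\alpha)}+L^{-5}n)$ oracle calls. Under **C1** and **C2**, its output $a$ satisfies $\langle a,v\rangle\geq L^{-5}n$ with probability $1-O(L^{-11})$.*

*Proof.* The number of calls is $(R-1)L^2(2L^{20}+1)+M$. By Lemma 2.4, some entrant is informative with probability at least $1-e^{-L}$.

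Consider a bout in which $\Gamma(\omega)-\Gamma(\omega')\geq L^{-4}\sqrt n$, and put $Y=\langle\sigma,v\rangle$. Given $a$ and $a'$, the variable $Y$ has mean $\frac12\langle a-a',v\rangle$ and variance at most $N$. By Lemma 2.3,

$$\mathbb EY\geq\tfrac12\left(\tfrac12L^6\sqrt n-L^{20}\right)\geq\tfrac15L^6\sqrt n,\qquad\operatorname{Var}Y\leq N+\tfrac12NL^{10}\leq L^{10}n.$$

Chebyshev's inequality gives $\mathbb P(Y<D)=O(L^{-2})$, so $\omega$ wins the bout with probability at least $0.9$. It then loses the match with probability at most $e^{-0.32L^2}$. The same holds with $\omega$ and $\omega'$ exchanged.

There are $e^{O(L)}$ matches. Hence, with probability at least $1-e^{-L}$, the largest value of $\Gamma$ among the survivors falls by at most $L^{-4}\sqrt n$ in each of the $O(L)$ stages. If there was an informative entrant, this gives $\Gamma(\omega^*)\geq\frac12L^{-2}\sqrt n$.

Given such a champion, Lemma 2.3 shows that the output satisfies

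$$\mathbb E\langle a,v\rangle\geq\tfrac14L^{-9/2}n-M/2\geq2L^{-5}n,\qquad\operatorname{Var}\langle a,v\rangle\leq n^{3/2}.$$

By Chebyshev's inequality, $\mathbb P(\langle a,v\rangle<L^{-5}n)\leq L^{10}n^{-1/2}\leq L^{-11}$. □

### 2.4 Proof of Theorem 2.1

Algorithm 2 maintains a fractional estimate $p$ of $z$. It pairs coordinates on which $p$ agrees and gives the members of each pair opposite signs, so that every direction it finds is orthogonal to $p$.

> **Algorithm 2** Finding the equilibrium
>
> Set $p=0\in\mathbb R^n$ and $\eta=L^{-5}$. Perform $L^{10}$ rounds of the following steps.
>
> 1. Partition the coordinates into *classes* according to the value of $p_i$.
> 2. For each class $C$, apply $\mathrm{Test}$ to $L^2$ independent strings which equal $1$ on $C$ and are uniform elsewhere. Set $w_i$ to the majority answer for all $i\in C$. Once $w$ is complete, run $\mathrm{Finish}(w)$.
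> 3. Order each class uniformly at random and split it into consecutive pairs, leaving at most one coordinate over. Call the pairs $(i_1,j_1),\dots,(i_N,j_N)$. For $\sigma\in\mathcal X_N$, let $x(\sigma)$ have entry $\sigma_q$ at $i_q$, entry $-\sigma_q$ at $j_q$, and zeros elsewhere. Obtain $\tilde x(\sigma)$ by replacing these zeros with ones.
> 4. Run Algorithm 1 with $\ell(\sigma)=\mathrm{Test}(\tilde x(\sigma))$, obtaining $a$.
> 5. Replace $p$ by $p+\eta\,x(a)$, and truncate each entry to $[-1,1]$.

*Proof of Theorem 2.1.* Every $p_i$ is a multiple of $\eta$, so there are at most $2L^5+1$ classes. Let $n_C^+$ and $n_C^-$ count the positive and negative entries of $z$ in class $C$. Then

$$d(p)=\sum_C\min\{n_C^+,n_C^-\}$$

is the distance from $z$ to the nearest string which is constant on each class. Call a round *early* if it starts with $d(p)\geq(1-\frac1{2L})\alpha n$. Both of the following claims hold conditionally on the history before the round.

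**Claim 2.6.** *An early round reduces $\|p-z\|^2$ by at least $3\eta^2n$ with probability $1-O(L^{-11})$.*

*Proof.* Put $v_q=(z_{i_q}-z_{j_q})/2$, so that $\langle x(\sigma),z\rangle=2\langle\sigma,v\rangle$. The leftover coordinates contribute at most $2L^5+1\leq\Delta/L$ in absolute value to $s(\tilde x(\sigma))$. Hence **C2** follows from Lemma 2.2.

The number $k$ of nonzero entries of $v$ satisfies

$$\mathbb Ek=\sum_{|C|\geq2}\left\lfloor\frac{|C|}2\right\rfloor\frac{2n_C^+n_C^-}{|C|(|C|-1)}\geq\sum_C\frac{n_C^+n_C^-}{|C|}\geq\frac{d(p)}2.$$

By **B2** with $t=\alpha n/(4L)$, condition **C1** fails with probability $e^{-\Omega(n/L^2)}$. Lemma 2.5 now gives $\langle a,v\rangle\geq\eta n$ with probability $1-O(L^{-11})$.

Each pair lies within a class, so $\langle x(a),p\rangle=0$. Therefore

$$\|p+\eta x(a)-z\|^2\leq\|p-z\|^2-4\eta\langle a,v\rangle+\eta^2n\leq\|p-z\|^2-3\eta^2n.$$

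Truncation cannot increase the distance to $z$. ⊡

**Claim 2.7.** *A round which is not early queries $z$ with probability at least $1-e^{-L}$.*

*Proof.* Suppose a class has $|n_C^+-n_C^-|\geq2\Delta$. Each of its tests returns $\operatorname{sgn}(n_C^+-n_C^-)$ with probability at least $0.99-e^{-L}\geq0.9$. By Hoeffding's inequality and a union bound, all such classes receive that sign with probability at least $1-e^{-L}$.

In any other class, either sign produces at most $\min\{n_C^+,n_C^-\}+2\Delta$ errors. Thus

$$d_H(w,z)\leq d(p)+2\Delta(2L^5+1)<\alpha n,$$

and Lemma 1.3(a) applies. ⊡

Initially $\|p-z\|^2=n$, so the reduction in Claim 2.6 cannot occur in all $\eta^{-2}$ rounds. By the two claims, Algorithm 2 queries $z$ with probability $1-O(1/L)\geq\frac12$. Its number of queries is at most

$$L^{10}\left(O(\varepsilon^{-2})\big(L^{25}e^{L/(2\alpha)}+L^{-5}n+L^7\big)+n+1\right).$$

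Since $e^L=O(1/\varepsilon)$ and $L^{10}=O(\varepsilon^{-2})$, this has the stated order. Independent repetition at most doubles it in expectation. □

## 3 A LOWER BOUND FOR THE BLACK-BOX COMPLEXITY OF DECEPTIVE ONEMAX GAMES

We now show that neither power of $\varepsilon$ in Theorem 2.1 can be reduced.

**Theorem 3.1.** *If (2) holds, then*

$$\mathrm{BB}(\mathcal G_n(\alpha,m))=\Omega\!\left(n\varepsilon^{-2}+n^{-1/(4\alpha)}\varepsilon^{-2-1/(2\alpha)}+(\varepsilon L)^{1-1/(2\alpha)}\right).$$

If $\varepsilon$ is bounded away from zero, this follows from Lemma 1.3(b). We may therefore assume that $\varepsilon$ is sufficiently small.

### 3.1 Games generated by ratings

A *rating* is a function $\phi:\mathcal X_n\to[-\frac12,\frac12]$ with $\phi(-x)=-\phi(x)$. It generates a random game $h_\phi$ as follows. Independently for each unordered pair of distinct strategies, $h_\phi(x,y)=-h_\phi(y,x)$ is a sign with mean $(\phi(x)-\phi(y))/2$.

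Given $z$, let $g_{\phi,z}$ be obtained from $h_\phi$ by resetting the result to $\operatorname{sgn}(s(x)-s(y))$ whenever $x$ or $y$ lies in $K_z$. This ensures **A1**.

To ensure **A2**, write $\phi^*(x)=\phi(x)\operatorname{sgn}s(x)$. We call $\phi$ *admissible for $z$* if the following hold for some $t>0$, where $y$ is uniform on $\mathcal X_n$.

- **D1** $\phi^*(x)\geq-8\varepsilon$ for all $x$, and $\phi^*(x)\geq8\varepsilon$ whenever $|s(x)|\geq t$.
- **D2** $2\,\mathbb P(s(y)=s(x))+\mathbb E[\phi^*(y)\mathbb 1(|s(y)|\geq t)]\geq16\varepsilon$ whenever $|s(x)|<t$.

The two terms in **D2** describe two ways in which a wrongly rated strategy can stay within its limit. It can meet opponents of equal skill, against whom no result is an upset, or it can meet correctly rated opponents of extreme skill. The next lemma is proved in Appendix A.3.

**Lemma 3.2.** *If $\phi$ is admissible for $z$, then $g_{\phi,z}\in\mathcal G_n(\alpha,m)$ with probability at least $1-2^n\exp(-2\varepsilon^22^n)=1-o(1)$.*

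### 3.2 Indistinguishable ratings

**Lemma 3.3.** *Let $z$ be random, with $\mathbb P(x\in K_z)\leq\beta=o(1)$ for every $x$. Let $\phi_z$ be admissible for each value of $z$, and let $\phi_0$ be a fixed rating. Suppose that $Q\leq\frac12\beta^{-1/2}$ is an integer satisfying either*

*(i) $Q\max_{x,z}(\phi_z(x)-\phi_0(x))^2\leq\frac18\ln(1/\beta)$, or*

*(ii) $Q\max_x\mathbb E_z[(\phi_z(x)-\phi_0(x))^2]\leq\frac16$.*

*Then $\mathrm{BB}(\mathcal G_n(\alpha,m))\geq Q/2$.*

*Proof.* Fix a deterministic algorithm. Let $P$ be the joint law of $z$ and the first $Q$ answers when the algorithm runs on $h_{\phi_z}$. Define $P_0$ in the same way for $h_{\phi_0}$. Let $E$ be the event that one of these queries involves $K_z$. Under $P_0$ the queries are independent of $z$, so $P_0(E)\leq2Q\beta\leq\sqrt\beta$.

For signs with means $u,u'\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence, which is at most $\frac43(u-u')^2$. By the chain rule, a new query $(x,y)$ contributes at most

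$$\tfrac23\left((\phi_z(x)-\phi_0(x))^2+(\phi_z(y)-\phi_0(y))^2\right)$$

to the divergence in either direction. Repeated and diagonal queries contribute nothing.

In case (i), this gives $\mathrm{KL}(P\|P_0)\leq\frac16\ln(1/\beta)$. In case (ii), it gives $\mathrm{KL}(P_0\|P)\leq\frac29$, because the contributions are then averaged under $P_0$, where the queries are independent of $z$. In both cases **B3** yields $P(E)\leq\frac13+o(1)$.

Outside $E$, the first $Q$ steps on $g_{\phi_z,z}$ and $h_{\phi_z}$ coincide and do not involve $z$. By Lemma 3.2, conditioning on membership of $\mathcal G_n(\alpha,m)$ changes probabilities by $o(1)$. The expected runtime on the conditioned game is thus at least $Q/2$. □

### 3.3 Proof of Theorem 3.1

*Proof.* We obtain each term from Lemma 3.3. In each case $Q=e^{O(n^{1/50})}$ and $\beta\leq e^{-n^{1/3}/2}$, so $Q\leq\frac12\beta^{-1/2}$.

*First term.* Take $z$ uniform, so that we may use $\beta=e^{-2(1/2-\alpha)^2n}$. The rating $\phi_z(x)=32\varepsilon\operatorname{sgn}s(x)$ is admissible with $t=1$. With $\phi_0=0$, condition (i) holds for some $Q=\Theta(n\varepsilon^{-2})$.

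*A hidden block.* For the other terms, put $k=\lceil2\alpha n+n^{2/3}\rceil$. Let the first $k$ entries of $z$ be uniform and the others equal to $1$. Hoeffding's inequality allows $\beta=e^{-n^{1/3}/2}$. Write

$$s(x)=U(x)+V(x),\qquad U(x)=\sum_{i>k}x_i,\qquad V(x)=\sum_{i\leq k}x_iz_i.\tag{3}$$

Given $t>0$ and $H\in[8\varepsilon,\frac12]$, let $r(x)=H$ if $|U(x)|\geq t$, and $r(x)=8\varepsilon$ otherwise. Define

$$\phi_0(x)=r(x)\operatorname{sgn}U(x),\qquad \phi_z(x)=\begin{cases}r(x)\operatorname{sgn}s(x)&\text{if }\max\{|U(x)|,|s(x)|\}\geq t,\\ \phi_0(x)&\text{otherwise.}\end{cases}$$

Both are ratings, and $\phi_z$ satisfies **D1**. If $\phi_z(x)\neq\phi_0(x)$, then $U(x)s(x)\leq0$ and $|V(x)|=|U(x)|+|s(x)|\geq t$. For fixed $x$, the variable $V(x)$ is distributed as $S_k$. Hence

$$\mathbb E_z[(\phi_z(x)-\phi_0(x))^2]\leq8H^2e^{-t^2/(2k)}.$$

So, whenever **D2** holds for some $t\leq\Delta$, condition (ii) gives

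$$\mathrm{BB}(\mathcal G_n(\alpha,m))=\Omega\big(H^{-2}e^{t^2/(2k)}\big).\tag{4}$$

We apply (4) twice, using $n/k=1/(2\alpha)-O(n^{-1/3})$ and $Ln^{-1/3}=o(1)$.

*Second term.* We may assume that $8\varepsilon\sqrt n<c_0$, since otherwise this term is $O(\varepsilon^{-2})$. Take $H=8\varepsilon$, and define $t$ by $c_0n^{-1/2}e^{-t^2/(2n)}=8\varepsilon$. By (1), $\mathbb P(s(y)=s(x))\geq8\varepsilon$ whenever $|s(x)|<t$, so **D2** holds. Then (4) gives

$$\Omega\big(\varepsilon^{-2}(8\varepsilon\sqrt n/c_0)^{-n/k}\big)=\Omega\big(\varepsilon^{-2}(\varepsilon\sqrt n)^{-1/(2\alpha)}\big).$$

*Third term.* Take $H=\frac12$, and define $t$ by $e^{-t^2/(2(n-k))}=\varepsilon L$. By (1), $\mathbb P(|U(y)|\geq t)=\Omega(\varepsilon\sqrt L)$, which is at least $64\varepsilon$. Given $U(y)$, we have $U(y)V(y)\geq0$ with probability at least $\frac12$. When both events occur, $|s(y)|\geq t$ and $\phi_z^*(y)=\frac12$. Together with **D1**, this proves **D2**. Then (4) gives

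$$\Omega\big((\varepsilon L)^{-(n-k)/k}\big)=\Omega\big((\varepsilon L)^{1-1/(2\alpha)}\big).\qquad\square$$

**Corollary 3.4.** *Let $m=(\frac12-\varepsilon)2^n\geq0$, and write $\mathrm{BB}=\mathrm{BB}(\mathcal G_n(\alpha,m))$.*

1. *If $\varepsilon>0$ is fixed, then $\mathrm{BB}=\Theta(n)$.*
2. *If $\varepsilon\geq n^{-2\alpha}$, then $\mathrm{BB}=\Omega(n\varepsilon^{-2})$ and $\mathrm{BB}=O(L^{35}n\varepsilon^{-2})$.*
3. *If $e^{-n^{1/50}}\leq\varepsilon\leq n^{-\omega(1)}$, then $\mathrm{BB}=\varepsilon^{-2-1/(2\alpha)+o(1)}$.*
4. *$\mathrm{BB}$ is polynomially bounded if and only if $\varepsilon\geq n^{-O(1)}$.*

*Proof.* Combine Theorems 2.1 and 3.1. In the last part, values of $\varepsilon$ below the range (2) are covered by monotonicity in $m$. □

## 4 A SHARP THRESHOLD FOR GAMES WHICH ARE DECEPTIVE ON AVERAGE

Lemma 2.2 uses **A2** for the rare strategies of extreme skill. We now determine what happens if deception may be concentrated on some strategies. Let $\overline{\mathcal G}_n(\alpha,\rho)$ be the class of games which satisfy **A1** and have at most $\rho4^n$ upsets in total. It contains $\mathcal G_n(\alpha,\rho2^n)$.

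**Theorem 4.1.** *Let $\rho^*=\arcsin(\sqrt{2\alpha})/\pi$. For fixed $\rho\geq0$,*

$$\mathrm{BB}(\overline{\mathcal G}_n(\alpha,\rho))=\begin{cases}\Theta(n)&\text{if }\rho<\rho^*,\\ e^{\Theta(n)}&\text{if }\rho>\rho^*.\end{cases}$$

For the upper bound, we regard a pair of strategies as one string of length $N=2n$. Put $Z=(z,-z)$, so that $\langle(x,y),Z\rangle=s(x)-s(y)$. Let the oracle $\ell$ return $g(x,y)$, with draws replaced by $1$. Equal skills occur with probability $o(1)$, so a uniform $X\in\mathcal X_N$ satisfies

$$\mathbb E[\ell(X)\operatorname{sgn}\langle X,Z\rangle]\geq1-2\rho-o(1).\tag{5}$$

The next lemma, proved in Appendix A.4, says that random subcubes detect any sufficiently large unknown component of $Z$.

**Lemma 4.2.** *For $\rho<\rho^*$, there are constants $\theta,\gamma\in(0,1)$ with the following property. Suppose that (5) holds and $Z=u+v$, where $u\in[-1,1]^N$, $\langle u,v\rangle=0$ and $\|v\|^2\geq2\alpha N$. Then a $\theta$-random subcube satisfies $|\langle b(\omega),v\rangle|\geq\gamma\sqrt N$ with probability at least $\gamma$.*

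*Proof of Theorem 4.1.* Suppose first that $\rho>\rho^*$. Choose $\alpha'\in(\alpha,\frac12)$ with $\arcsin(\sqrt{2\alpha'})/\pi<\rho$. Sample $z$ as for (3), but with $k=\lceil2\alpha'n\rceil$. Set $g(x,y)=\operatorname{sgn}(U(x)-U(y))$, except that games involving $K_z$ are decided by skill.

For uniform $x,y$, the pair $(U(x)-U(y),\,s(x)-s(y))/\sqrt{2n}$ converges to a centred Gaussian pair with correlation $\sqrt{1-2\alpha'}$. By Sheppard's formula, the signs of such a pair differ with probability

$$\arccos(\sqrt{1-2\alpha'})/\pi=\arcsin(\sqrt{2\alpha'})/\pi<\rho.$$

Hence $g\in\overline{\mathcal G}_n(\alpha,\rho)$. Until it touches the core, a deterministic algorithm follows a sequence of queries which does not depend on $z$. Each fixed string lies in $K_z$ with probability $e^{-\Omega(n)}$, so $e^{\Omega(n)}$ queries are needed. Exhaustive search gives the upper bound $2^n$.

Now suppose that $\rho<\rho^*$. The lower bound is Lemma 1.3(b). Let $R=\lceil1600\gamma^{-5}\rceil$, and let $M$ be the least odd integer with $M\geq\gamma^2N/16$. Sample independent $\theta$-random subcubes $\omega_1,\dots,\omega_R$, and compute $a^{(i)}=\mathrm{Vote}(\omega_i,M)$ for each. This takes $O(n)$ queries.

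For $0\leq i\leq R$, partition the coordinates into classes according to their values in $a^{(1)},\dots,a^{(i)}$. Let $u^{(i)}$ be the orthogonal projection of $Z$ onto the vectors which are constant on each class, and put $v^{(i)}=Z-u^{(i)}$. Then $u^{(i)}\in[-1,1]^N$. The vector $u^{(i-1)}+ca^{(i)}$ is constant on the classes of step $i$ for every real $c$, so

$$\|v^{(i)}\|^2\leq\|v^{(i-1)}\|^2-\langle a^{(i)},v^{(i-1)}\rangle^2/N.\tag{6}$$

Condition on the first $i-1$ votes, and suppose that $\|v^{(i-1)}\|^2\geq2\alpha N$. With probability at least $\gamma$, the subcube $\omega_i$ satisfies the conclusion of Lemma 4.2. For such a subcube, Lemma 2.3 applied to $v^{(i-1)}/2$ gives

$$|\mathbb E\langle a^{(i)},v^{(i-1)}\rangle|\geq\tfrac12\gamma\sqrt{MN}-M\geq\gamma^2N/16-2,$$

with variance $O(N^{3/2})$. Thus $|\langle a^{(i)},v^{(i-1)}\rangle|\geq\gamma^2N/20$ with probability at least $\gamma/2$. The expected decrease in (6) is therefore at least $\gamma^5N/800$.

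If $\|v^{(R)}\|^2\geq2\alpha N$ held with probability more than $\frac12$, the total expected decrease would exceed $R\gamma^5N/1600\geq N$, which is impossible. Hence, with probability at least $\frac12$, the numbers $n_C^\pm$ of positive and negative entries of $Z$ in the final classes satisfy

$$\sum_C\min\{n_C^+,n_C^-\}\leq\sum_C\frac{2n_C^+n_C^-}{|C|}=\tfrac12\|v^{(R)}\|^2<2\alpha n.$$

In that case, some string $(w,w')$ which is constant on each class has $w\in K_z$ or $-w'\in K_z$. There are at most $2^{2^R}=O(1)$ such strings. We run $\mathrm{Finish}(w)$ and $\mathrm{Finish}(-w')$ for all of them, and repeat the whole procedure until $z$ is queried. The expected cost is $O(n)$. □

## 5 CONCLUDING REMARKS

Deceptive OneMax games can be solved with linearly many queries when any fixed proportion below one half of each strategy's results is wrong. The radius $\alpha n$ of the core does not affect this threshold. It does determine how quickly the complexity grows near the threshold, and where the threshold lies when deception is limited only on average.

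One range is not settled. When $n^{-O(1)}\leq\varepsilon<n^{-2\alpha}$, the complexity is polynomial, but we have not found its degree. Apart from powers of $L$, Theorems 2.1 and 3.1 differ there by a factor of at most $\min\{n^{1/(4\alpha)},\varepsilon^{-3}\}$. The critical case $\rho=\rho^*$ of Theorem 4.1 is also open.

Our algorithms have large constants and are not intended for practical use. They do suggest a design question. Algorithm 2 draws the opponents in its tests from the whole strategy space, however concentrated its candidates become, whereas UMDA draws both players from one distribution. It would be useful to know whether a simple coevolutionary algorithm with a permanently diverse pool of opponents can also reach the threshold of one half.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 2.3

Write $b=b(\omega)$. A ballot $\xi$ equals $\pm\tau$ for a uniform $\tau$. Therefore, for every fixed $c\in\mathbb R^N$,

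$$\mathbb E[\langle\xi,c\rangle^2]=\|c\|^2.\tag{7}$$

Taking $c=b$ gives $\|b\|^4=(\mathbb E\langle\xi,b\rangle)^2\leq\|b\|^2$, so $\|b\|\leq1$.

Let $f(u)$ be the expected majority of $M$ independent signs of mean $u$, so that $\mathbb Ea_i=f(b_i)$. We have $f(0)=0$. The derivative $f'(u)$ is $M$ times the probability that $M-1$ such signs are tied, that is,

$$f'(u)=\kappa_M(1-u^2)^{(M-1)/2}.$$

Hence $|f'(u)-\kappa_M|\leq\kappa_M\min\{1,Mu^2\}\leq M|u|$, and so $|f(u)-\kappa_Mu|\leq Mu^2/2$. Summing over coordinates and using $\|b\|\leq1$ proves the bound on the mean.

For the variance, fix all ballots except one, $\xi$, and let $P$ be the set of coordinates on which the others are tied. Then $\langle a,v\rangle$ is a constant plus $\sum_{i\in P}\xi_iv_i$. By (7), its conditional variance is at most $|P|$. Since $\mathbb E|P|\leq N\kappa_M/M$, **B1** gives $\operatorname{Var}\langle a,v\rangle\leq N\kappa_M\leq N\sqrt M$. □

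### A.2 Proof of Lemma 2.4

Let $j$ be the number of free entries in the support of $v$. By Chebyshev's inequality, $k/(2L)\leq j\leq2k/L$ with probability at least $\frac12$. We condition on such a value of $j$ throughout.

With $\tau$ and $\sigma$ as in the definition of a ballot, put

$$A=\langle\omega,v\rangle,\qquad B=\sum_{i\text{ free}}\tau_iv_i.$$

These are independent copies of $S_{k-j}$ and $S_j$, and $\langle\sigma,v\rangle=A+B$. Also $\Gamma(\omega)=\mathbb E[\ell(\sigma)B\mid\omega]$.

Let $\lambda(t)$ be the mean answer of $\ell$ on a uniform element of $\{\sigma:\langle\sigma,v\rangle=t\}$. Signed permutations of the coordinates which fix $v$ preserve the law of $(\omega,\tau)$ and the values of $j,A,B$. They also act transitively on each of these level sets. So $\sigma$ is uniform on its level set given $A$ and $B$, and

$$W(t):=\mathbb E[\Gamma(\omega)\mid A=t]=\mathbb E[B\,\lambda(t+B)].$$

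Let $t_0$ be the least integer with $t_0\geq D+4\sqrt j$ and $t_0\equiv k-j\pmod2$. Put $I=\{-t_0,-t_0+2,\dots,t_0\}$. Since $j\leq n/L$ and $k-j\geq(1-3/L)\alpha n/2$,

$$t_0=(1+O(1/L))\sqrt{Ln/2},\qquad\frac{t_0^2}{2(k-j)}\leq\frac L{2\alpha}+O(1).\tag{8}$$

In particular, every $t\in I$ is a possible value of $A$.

For each possible value $h$ of $|B|$, telescoping gives

$$\Sigma(h):=\sum_{t\in I}\big(\lambda(t+h)-\lambda(t-h)\big)=\sum_{i=0}^{h-1}\big(\lambda(t_0+h-2i)-\lambda(-t_0-h+2i)\big).$$

Thus $\Sigma(h)\geq-2h$ always, and **C2** gives $\Sigma(h)\geq1.96h$ when $h\leq4\sqrt j$. Moreover,

$$\mathbb E[B^2\mathbb 1(|B|>4\sqrt j)]\leq\frac{\mathbb E[B^4]}{16j}\leq\frac{3j}{16}.$$

By the symmetry of $B$,

$$\sum_{t\in I}W(t)=\tfrac12\mathbb E\big[|B|\,\Sigma(|B|)\big]\geq0.98j-1.98\cdot\tfrac{3}{16}j\geq\tfrac12j.$$

The average of $W$ over $I$ is therefore $\Omega(L^{-3/2}\sqrt n)$, which is at least $2L^{-2}\sqrt n$.

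Let $\pi_t$ be the probability that $\omega$ is informative given $A=t$. As $\Gamma\leq\|v\|\leq\sqrt n$, we have $W(t)\leq(L^{-2}+\pi_t)\sqrt n$. It follows that $\sum_{t\in I}\pi_t\geq L^{-2}|I|$. By (1) and (8), $\omega$ is informative with probability at least

$$\mathbb P(A=t_0)\cdot L^{-2}|I|=\Omega\big(L^{-3/2}e^{-L/(2\alpha)}\big).$$

Removing the conditioning on $j$ loses a factor of at most $2$. Since $L$ is large, the lemma follows. □

### A.3 Proof of Lemma 3.2

Passing from $h_\phi$ to $g_{\phi,z}$ only removes upsets, so it suffices to verify **A2** for $h_\phi$. Fix $x$, and let $y$ be uniform. The expected proportion of upsets among the pairs $(x,y)$ is $\frac12-\frac14\Psi(x)$, where

$$\Psi(x)=2\,\mathbb P(s(y)=s(x))+\mathbb E\big[(\phi(x)-\phi(y))\operatorname{sgn}(s(x)-s(y))\big].$$

Let $w(y)$ equal $1$, $\frac12$ or $0$ according as $|s(y)|$ is greater than, equal to or less than $|s(x)|$. Averaging the contributions of $y$ and $-y$, and using that $\phi$ is odd, gives

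$$\Psi(x)=2\,\mathbb P(s(y)=s(x))+\mathbb E\big[(1-w(y))\,\phi^*(x)+w(y)\,\phi^*(y)\big].$$

If $|s(x)|\geq t$, then **D1** shows that the expression inside the expectation is always at least $8\varepsilon$. If $|s(x)|<t$, that expression equals $\phi^*(y)$ when $|s(y)|\geq t$, and is at least $-8\varepsilon$ otherwise. In this case **D2** gives $\Psi(x)\geq8\varepsilon$ as well.

So the expected number of upsets $(x,y)$ is at most $(\frac12-2\varepsilon)2^n$. For fixed $x$ they occur independently, and their number exceeds $m$ with probability at most $\exp(-2\varepsilon^22^n)$. A union bound over $x$ completes the proof. □

### A.4 Proof of Lemma 4.2

Put $\delta=\rho^*-\rho$ and $\nu=\|v\|^2/N\in[2\alpha,1]$. For uniform $X\in\mathcal X_N$, set

$$U=\langle X,u\rangle/\sqrt N,\qquad V=\langle X,v\rangle/\sqrt N.$$

Let $G$ and $G'$ be independent centred Gaussians with variances $\nu$ and $1-\nu$. Choose $C=C(\delta)\geq1$ such that $\chi(t)=\tanh(Ct)$ satisfies

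$$\mathbb E|\chi(G+G')-\operatorname{sgn}(G+G')|\leq\delta/3,$$

and put $\bar\chi(t)=\mathbb E\chi(t+G)$. All estimates below are uniform in $\ell$, $u$ and $v$.

We first show that $U$ alone cannot account for the accuracy of $\ell$. By (5) and the central limit theorem,

$$\mathbb E[\ell(X)\chi(U+V)]\geq1-2\rho-\delta/3-o(1).$$

The function $\bar\chi$ is odd, increasing and $C$-Lipschitz. By **B4** and Sheppard's formula,

$$\mathbb E|\bar\chi(U)|=\mathbb E[\operatorname{sgn}(G')\chi(G+G')]+o(1)\leq1-\tfrac2\pi\arcsin\sqrt\nu+\delta/3+o(1).$$

Since $\frac1\pi\arcsin\sqrt\nu\geq\rho^*$, subtracting gives

$$\mathbb E\big[\ell(X)\big(\chi(U+V)-\bar\chi(U)\big)\big]\geq\delta.\tag{9}$$

Next we convert (9) into a statement about subcubes, using an identity from Stein's method [6]. For real $x,y$, define

$$\psi(x,y)=\int_0^1\mathbb E\,\chi'\big(x+ty+\sqrt{1-t^2}\,G\big)\,dt.$$

Then $|\psi|\leq C$, and the first and second partial derivatives of $\psi$ are bounded in terms of $C$. By Gaussian integration by parts, the derivative in $t$ of $\mathbb E\chi(x+ty+\sqrt{1-t^2}G)$ is $y\,\mathbb E\chi'-t\nu\,\mathbb E\chi''$, with the same argument in each term. Integrating over $[0,1]$ yields

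$$y\,\psi(x,y)-\nu\,\partial_2\psi(x,y)=\chi(x+y)-\bar\chi(x).\tag{10}$$

Let $F$ contain each coordinate with probability $\theta$, independently of the others and of $X$. Replacing the entries of $X$ in $F$ by zeros gives a $\theta$-random subcube $\omega$. Let $U_F$ and $V_F$ be the contributions of $F$ to $U$ and $V$, and consider

$$J=\mathbb E\big[\ell(X)\,V_F\,\psi(U-U_F,V-V_F)\big].$$

The last factor is determined by $\omega$, and $\mathbb E[\ell(X)V_F\mid\omega]=\langle b(\omega),v\rangle/\sqrt N$. Therefore

$$J\leq C\,\mathbb E|\langle b(\omega),v\rangle|/\sqrt N.\tag{11}$$

On the other hand, since $\langle u,v\rangle=0$,

$$\mathbb E[V_F\mid X]=\theta V,\qquad\mathbb E[U_FV_F\mid X]=\theta^2UV,\qquad\mathbb E[V_F^2\mid X]=\theta^2V^2+\theta(1-\theta)\nu.$$

Each of $U_F$ and $V_F$ is a sum of independent symmetric terms bounded by $2/\sqrt N$, with total variance at most $\theta$. Their fourth moments are thus at most $3\theta^2+4\theta/N$, which is $O(\theta^2)$ once $N\geq1/\theta$.

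Now expand $\psi$ to first order about $(U,V)$. The remainder contributes $O(\mathbb E[|V_F|(U_F^2+V_F^2)])=O(\theta^{3/2})$ to $J$. Conditioning on $X$ in the other terms, and then using (10) and (9), we obtain

$$J=\theta\,\mathbb E\big[\ell(X)\big(V\psi(U,V)-\nu\,\partial_2\psi(U,V)\big)\big]+O(\theta^{3/2})\geq\theta\delta-O(\theta^{3/2}),$$

where the implied constant depends only on $C$.

Fix $\theta$ small enough that $J\geq\theta\delta/2$, and set $\gamma=\theta\delta/(4C)$. By (11), the variable $|\langle b(\omega),v\rangle|/\sqrt N$ has mean at least $2\gamma$. It is at most $1$ by Lemma 2.3, so it is at least $\gamma$ with probability at least $\gamma$. □
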